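\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\gauss}{\,\dif\mu_0(T)}
\newcommand{\conn}{^{\mathrm{conn}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cyc}{cyc}
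\DeclareMathOperator{\Mel}{Mel}

\title[A short proof of twofold universality]{A short proof of the twofold universality\\ of large-$N$ melonic random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B_1,\ldots,B_n$ be connected melonic invariants of a complex Gaussian tensor with $D\geq 3$ indices of range $N$. P\'erez S\'anchez showed that their rescaled connected integral has a large-$N$ limit that depends only on the degrees of the $B_i$, and neither on their shapes nor on $D$. We derive this from one count of cycles, carried out for a fixed Wick contraction. Once the vertices are labelled along the construction of the melons, a contraction is a permutation, and a connected contraction survives the limit exactly when it has the largest possible number of cycles. This condition involves neither the edges of the graphs nor $D$. Counting the survivors gives the melonic polynomials, a formula first proved by Smith. The equivalence of interacting melonic models follows order by order in the couplings.
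\end{abstract}

\maketitle

\section{Introduction}

The mechanism behind this article can already be seen in an integral over rectangular matrices.

\begin{example}\label{ex:wishart}
Let $T$ be an $N\times N^{D-1}$ matrix whose entries are independent centred complex Gaussians of variance $N^{1-D}$. Write $\cyc(\pi)$ for the number of cycles of a permutation $\pi$, fixed points included, and let $\gamma=(1\,2\,3)$. By Wick's theorem,
\begin{align*}
\frac1N\,\E\big[\Tr (TT^*)^3\big]
&=\sum_{\pi\in S_3}N^{(D-1)(\cyc(\pi)-3)+\cyc(\pi\gamma)-1}\\
&=\underbrace{1}_{\cyc(\pi)=3}+\underbrace{3N^{2-D}}_{\cyc(\pi)=2}
+\underbrace{N^{4-2D}+N^{2-2D}}_{\cyc(\pi)=1}.
\end{align*}
For $D=2$ five permutations survive as $N\to\infty$, and one has to know $\gamma$ to tell which five. For $D\geq3$ only the permutation with the most cycles survives, and $\gamma$ plays no part in selecting it.\hfill$\diamond$
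\end{example}

We show that the same selection rule governs every connected integral of melonic invariants in rank $D\geq 3$. This gives the twofold universality theorem of P\'erez S\'anchez \cite[Thm.~4.2]{PS26a}, conjectured for $D=3$ in \cite{PPS26}: after rescaling, the limit of such an integral depends only on the numbers of vertices of the melons.

The original proof finds the face-maximising Wick contractions by modifying contractions, first at the dipoles of one melon and then by swaps between several; see also \cite{PS26b}. Smith \cite{Smi26} gave a second proof, which allows one invariant to be non-melonic and establishes the value of the limit conjectured in \cite[Thm.-Conj.~4.4]{PS26a}. He splits off one dipole at a time, shows that the contractions whose weight is changed by the splitting are negligible, and arrives at cumulants of a Gamma variable. On the side of interacting models, a large-$N$ solution in which $D$ does not appear goes back to \cite{BGR12,Bon13}, in connection with Gur\u au's Gaussian universality \cite{Gur14}.

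The limits found below are therefore known, and our contribution is the proof. It consists of a rewriting of the definition of a melon (Lemma~\ref{lem:steps}) and one count (Lemma~\ref{lem:weight}), in which no contraction is modified or compared with another. Two earlier ideas are close to it. A dipole is described by a transposition in \cite[Lem.~3.1]{Smi26}. Faces are controlled by the number of independent loops of an auxiliary graph in the work of Bonzom, Lionni and Rivasseau \cite{BLR17}, who recover in this way the dominance of trees in the quartic melonic model. We use no result of these papers. The proof of universality is complete at the end of Section~\ref{sec:universality}; Sections~\ref{sec:polynomials} and~\ref{sec:interacting} evaluate the limit and treat interacting models order by order.

\setcounter{tocdepth}{1}
\tableofcontents

\subsection{Invariants}
We encode invariants by permutations, as in \cite{CGL24}, and compose permutations from right to left. Let $X$ be a finite set of \emph{labels}. A \emph{$D$-coloured graph} $B=(\sigma_1,\ldots,\sigma_D)$ is given by $D$ permutations of $X$. It has a white vertex $x$ and a black vertex $\bar x$ for each $x\in X$, and for each $c=1,\ldots,D$ an edge of colour $c$ joins $x$ to $\overline{\sigma_c(x)}$. The corresponding invariant of $T\in(\C^N)^{\otimes D}$ carries $T$ on the white vertices, $\overline T$ on the black ones, and a summed index on each edge:
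\[
B(T)=\sum_{a_1,\ldots,a_D\colon X\to\{1,\ldots,N\}}\ \prod_{x\in X}
T_{a_1(\sigma_1x),\ldots,a_D(\sigma_Dx)}\,\overline T_{a_1(x),\ldots,a_D(x)} .
\]
It does not depend on how the white and the black vertices are labelled.

\subsection{Gaussian integrals}\label{sec:integrals}
Under the measure $\mu_0$, the entries of $T$ are independent centred complex Gaussians of variance $N^{1-D}$. Let $B_1,\ldots,B_n$ be connected $D$-coloured graphs with disjoint label sets $X_1,\ldots,X_n$, which we call \emph{blocks}. Put
\[
p_i=\#X_i,\qquad X=X_1\cup\cdots\cup X_n,\qquad P=p_1+\cdots+p_n,
\]
and let $(\sigma_1,\ldots,\sigma_D)$ describe the disjoint union of the $B_i$.

A \emph{Wick contraction} is a permutation $\pi$ of $X$, drawn by joining each $\bar x$ to $\pi(x)$ with an edge of colour $0$. Its \emph{faces} are the cycles that alternate between colour $0$ and one other colour. Their number is
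\begin{equation}\label{eq:faces}
F(\pi)=\sum_{c=1}^D\cyc(\pi\sigma_c).
\end{equation}
In Wick's theorem each edge of colour $0$ gives a factor $N^{1-D}$ and each face gives a free index, so $\pi$ contributes $N^{F(\pi)-(D-1)P}$ to $\int B_1(T)\cdots B_n(T)\gauss$.

The connected integral $\int\conn$ retains those $\pi$ for which the resulting graph is connected. As each $B_i$ is connected, this means that $\pi$ preserves no union of blocks other than $\emptyset$ and $X$. We call such a permutation \emph{connecting}. Our object of study is
\begin{equation}\label{eq:I}
I_N(B_1,\ldots,B_n):=N^{(D-1)n-D}\int\conn_{(\C^N)^{\otimes D}}\prod_{i=1}^nB_i(T)\gauss
=\sum_{\pi\text{ connecting}}N^{w(\pi)},
\end{equation}
where
\begin{equation}\label{eq:w}
w(\pi)=F(\pi)-1-(D-1)(P-n+1).
\end{equation}

\section{Melonic graphs and transpositions}\label{sec:melons}

To \emph{insert a dipole} into an edge of colour $c$, one cuts that edge, attaches its two halves to two new vertices so that the graph stays bipartite, and joins the new vertices by edges of the other $D-1$ colours. A \emph{melon}, or \emph{melonic graph}, is the result of finitely many such insertions, starting from the graph with two vertices. In particular, melons are connected. (The tree in \cite[Sec.~2]{PS26a} is a record of the insertions.) For $D=3$, making $p-1$ insertions of colour $1$ produces the melon called $\mathsf u_p$.

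For each melon we fix one construction and label the vertices along it: \emph{the two initial vertices share a label, and so do the two vertices created by each insertion.}

\begin{lemma}[Melons from transpositions]\label{lem:steps}
A melon with $p$ labels is obtained from $(\id,\ldots,\id)$ by $p-1$ steps of the form
\begin{equation}\label{eq:step}
\sigma_c\longmapsto\sigma_c\,(x\;y)\qquad\text{for one colour $c$ and two labels $x\neq y$.}
\end{equation}
The pairs $\{x,y\}$ that occur connect the set of labels.
\end{lemma}

\begin{proof}
Regard the labels not yet created as fixed points of every $\sigma_c$, so that the construction starts at $(\id,\ldots,\id)$. Insert a dipole with new label $y$ into the edge of colour $c$ at the white vertex $x$. Then colour $c$ joins $x$ to $\bar y$ and $y$ to $\overline{\sigma_c(x)}$, while the other colours join $y$ to $\bar y$. This is \eqref{eq:step}. Each step links the new label to an older one, which gives the last claim.
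\end{proof}

\section{Universality of the leading order}\label{sec:universality}

From now on $B_1,\ldots,B_n$ are melons, labelled as in Section~\ref{sec:melons}.

\subsection{A single Wick contraction}

\begin{definition}\label{def:excess}
The \emph{excess} of a connecting permutation $\pi$ is
\[
\ell(\pi)=P-n+1-\cyc(\pi).
\]
We write $\tau(p_1,\ldots,p_n)$ for the number of connecting permutations of excess zero.
\end{definition}

This definition refers only to a set divided into blocks of sizes $p_1,\ldots,p_n$. We shall need one elementary fact: multiplying a permutation by $(x\;y)$ joins two cycles if $x$ and $y$ lie in different cycles, and splits one cycle in two otherwise.

\begin{lemma}[Weight of a contraction]\label{lem:weight}
Every connecting permutation $\pi$ satisfies $\ell(\pi)\geq0$ and
\[
-D\,\ell(\pi)\ \leq\ w(\pi)\ \leq\ -(D-2)\,\ell(\pi).
\]
\end{lemma}

\begin{proof}
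Keep $\pi$ fixed and put $k=\cyc(\pi)$. Build all $n$ melons from $(\id,\ldots,\id)$ by the $P-n$ steps of Lemma~\ref{lem:steps}. Along the way, follow the number $f=\sum_c\cyc(\pi\sigma_c)$, and the orbits on $X$ of the group generated by $\pi$ and the transpositions used so far.

At the start, $f=Dk$ and there are $k$ orbits. At the end, $f=F(\pi)$ and there is one orbit, since every orbit is then a union of blocks preserved by $\pi$. A step \eqref{eq:step} merges the orbits of $x$ and $y$ if they differ, and otherwise leaves the orbits as they are. So exactly $k-1$ steps merge orbits, and the number of other steps is $P-n-(k-1)=\ell(\pi)$. In particular $\ell(\pi)\geq 0$.

Every step changes $f$ by $\pm1$. At a merging step the change is $-1$, because each cycle of $\pi\sigma_c$ lies within one orbit, so that $x$ and $y$ are in different cycles. Hence
\[
F(\pi)=Dk-(k-1)+\varepsilon\qquad\text{with }|\varepsilon|\leq\ell(\pi),
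\]
and \eqref{eq:w} becomes $w(\pi)=-(D-1)\,\ell(\pi)+\varepsilon$.
\end{proof}

\begin{example}
Take $D=3$ and two quartic melons with blocks $\{1,2\}$ and $\{3,4\}$. The two steps use $(1\,2)$ and $(3\,4)$, and $w=F-7$. For $\pi=(2\,3)$, of excess zero, both steps merge orbits. Whatever their colours, $f$ runs through $9,8,7$, and $w=0$. For $\pi=(1\,3)(2\,4)$, of excess one, $f$ runs through $6,5,6$ if the two colours agree and through $6,5,4$ if they differ. Thus $w=-1$ or $w=-3$, and both bounds of the lemma are attained.\hfill$\diamond$
\end{example}

\subsection{The sum over contractions}

\begin{theorem}[Twofold universality of tensor integrals]\label{thm:main}
Let $D\geq3$, let $B_1,\ldots,B_n$ be $D$-coloured melons with $2p_1,\ldots,2p_n$ vertices, and put $P=\sum_ip_i$. For every $N\geq1$,
\begin{equation}\label{eq:main}
0\ \leq\ I_N(B_1,\ldots,B_n)-\tau(p_1,\ldots,p_n)\ \leq\ \frac{P!}{N^{D-2}}.
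\end{equation}
Consequently, if $\tilde D\geq3$ and $\tilde B_1,\ldots,\tilde B_n$ are $\tilde D$-coloured melons with $2p_1,\ldots,2p_n$ vertices, then
\begin{align*}
\lim_{N\to\infty}\bigg\{&N^{(D-1)n-D}\int\conn_{(\C^N)^{\otimes D}}\prod_{i=1}^nB_i(T)\gauss\\
&-N^{(\tilde D-1)n-\tilde D}\int\conn_{(\C^N)^{\otimes\tilde D}}\prod_{i=1}^n\tilde B_i(T)\gauss\bigg\}=0 .
\end{align*}
This holds in particular for $\tilde D=3$ and $\tilde B_i=\mathsf u_{p_i}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:weight} to the sum \eqref{eq:I}. A permutation of excess zero contributes exactly $1$. Each of the others, of which there are at most $P!$, contributes a positive amount not exceeding $N^{2-D}$. This proves \eqref{eq:main}. Both rescaled integrals therefore tend to $\tau(p_1,\ldots,p_n)$.
\end{proof}

\section{The melonic polynomials}\label{sec:polynomials}

Universality did not require the value of $\tau$, which we now compute. The \emph{melonic polynomials} of \cite[Def.~4.3]{PS26a} are
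\[
\Mel_n(p_1,\ldots,p_n)=p_1\cdots p_n\,\frac{(P-1)!}{(P-n+1)!},\qquad P=p_1+\cdots+p_n .
\]

Given a connecting $\pi$, draw one vertex for each block, one vertex for each cycle of $\pi$, and for each label an edge from its block to its cycle. This graph is connected, with $n+\cyc(\pi)$ vertices and $P$ edges, so it is a tree exactly when $\ell(\pi)=0$. Up to leaves, these trees are the `thin graphs' of the maximal contractions in \cite{PS26a}. Counting them is a variant of the classical enumeration of two-coloured plane trees, for which see \cite{GJ92}. We give a direct induction.

\begin{proposition}[Value of the limit]\label{prop:count}
For all $n\geq 1$ and $p_1,\ldots,p_n\geq1$, one has $\tau(p_1,\ldots,p_n)=\Mel_n(p_1,\ldots,p_n)$.
\end{proposition}

\begin{proof}
We use induction on $P$. If $n=1$, only the identity has excess zero, and $\Mel_1=1$. Let $n\geq2$, fix $x\in X_1$, and sort the connecting permutations of excess zero by $y=\pi(x)$. A tree has no double edge, so $y\notin X_1\setminus\{x\}$. Two cases remain.

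\begin{itemize}
\item \emph{Case $y=x$.} If $p_1=1$ this cannot happen, since $\pi$ would preserve $X_1$. Otherwise, deleting $x$ lowers $P$ and $\cyc(\pi)$ by one and does not affect whether $\pi$ is connecting. In both situations the count is $\Mel_n(p_1-1,p_2,\ldots,p_n)$.

\item \emph{Case $y\in X_j$ with $j\geq2$.} Erase $x$ from its cycle, and replace $X_1$ and $X_j$ by the single block $(X_1\cup X_j)\setminus\{x\}$. For fixed $y$, this is undone by inserting $x$ just before $y$. It lowers $P$ and $n$ by one and preserves the number of cycles, hence the excess. It does not affect whether $\pi$ is connecting, because a union of blocks preserved by $\pi$ contains both $X_1$ and $X_j$ or neither. So each of the $p_j$ choices of $y$ gives $\Mel_{n-1}(p_1+p_j-1,p_2,\ldots,\widehat{p_j},\ldots,p_n)$ permutations, where the hat marks an omitted entry.
\end{itemize}
Adding up,
\[
\tau(p_1,\ldots,p_n)=p_2\cdots p_n\,\frac{(P-2)!}{(P-n+1)!}
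\bigg[(p_1-1)(P-n+1)+\sum_{j=2}^n(p_1+p_j-1)\bigg].
\]
The bracket equals $(p_1-1)P+(P-p_1)=p_1(P-1)$, as required.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives $I_N(B_1,\ldots,B_n)\to\Mel_n(p_1,\ldots,p_n)$ for all melons of rank $D\geq3$. That is \cite[Thm.-Conj.~4.4]{PS26a}, read for the connected integral, which was first proved in \cite[Cor.~1.3]{Smi26}.

\section{Equivalence of interacting models at large $N$}\label{sec:interacting}

Let $C,B_1,\ldots,B_m$ be $D$-coloured melons with $2q,2p_1,\ldots,2p_m$ vertices, and let $g_1,\ldots,g_m\in\R$. The connected integral is defined through Wick contractions, so the cumulant of $C$ in the interacting model is defined by expanding the exponential. As $(D-1)(r+1)-D=(D-1)r-1$, the expansion reads
\begin{multline}\label{eq:expansion}
\frac1N\int\conn C(T)\exp\Big\{-N^{D-1}\sum_{i=1}^m\frac{g_i}{p_i}B_i(T)\Big\}\gauss\\
=\sum_{r\geq0}\frac{(-1)^r}{r!}\sum_{i_1,\ldots,i_r=1}^m
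\frac{g_{i_1}\cdots g_{i_r}}{p_{i_1}\cdots p_{i_r}}\,I_N(C,B_{i_1},\ldots,B_{i_r}).
\end{multline}
The \emph{large-$N$ cumulant} of $C$ is the series in $r$ obtained by letting $N\to\infty$ in each term, and it \emph{exists} at the given couplings if that series converges. The limit is also taken term by term in the proof of \cite[Thm.~5.1]{PS26a}. Remark~\ref{rem:termwise} shows that this reading is necessary when arbitrary real couplings are allowed.

\begin{theorem}[Equivalence of melonic models, order by order]\label{thm:models}
Let $D\geq3$ and put $t_s=\sum_{i:\,p_i=s}g_i$. The large-$N$ cumulant of $C$ is, term by term,
\begin{equation}\label{eq:W}
W_q(\mathbf t)=\sum_{r\geq0}(-1)^r\sum_{s_1,\ldots,s_r\geq1}t_{s_1}\cdots t_{s_r}\,\frac qQ\binom Qr,
\qquad Q=q+s_1+\cdots+s_r .
\end{equation}
It is therefore the same for all melonic models of all ranks at least three with the same $\mathbf t$, and for all melonic observables with $2q$ vertices. These include $\mathsf u_q$ in the universal measure $\exp\{-N^2\sum_st_s\mathsf u_s(T)/s\}\gauss$ on $(\C^N)^{\otimes3}$. If one of these large-$N$ cumulants exists, then all do and their values agree. They exist whenever $\sum_s2^s|t_s|<1$.
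\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:count}, with $Q=q+p_{i_1}+\cdots+p_{i_r}$,
\[
\lim_{N\to\infty}\frac{I_N(C,B_{i_1},\ldots,B_{i_r})}{r!\,p_{i_1}\cdots p_{i_r}}
=\frac{q\,(Q-1)!}{r!\,(Q-r)!}=\frac qQ\binom Qr .
\]
Grouping the indices in the finite inner sum of \eqref{eq:expansion} by the values of $p_{i_1},\ldots,p_{i_r}$ gives \eqref{eq:W}. Series with identical terms converge together and have the same sum. Finally, $\frac qQ\binom Qr\leq2^Q$, so the $r$-th term has modulus at most $2^q(\sum_s2^s|t_s|)^r$.
\end{proof}

\begin{remark}[The limit must be taken term by term]\label{rem:termwise}
For ordinary expectations at arbitrary real couplings, universality fails even when every integral converges. The following example is not used elsewhere. Let $D=3$, and let $M_c$ be the positive semidefinite $N\times N$ matrix obtained by contracting $T$ with $\overline T$ in all indices but the $c$-th. The invariants $V_c=\Tr M_c^2$ and $U=\Tr M_2^3$ are melonic. For $h\geq0$ the action $S_h=U+h(V_1-V_2)$ is bounded below at each $N$, so $\ee^{-N^2S_h}\dif\mu_0$ can be normalised to a probability measure, with expectation $\langle\,\cdot\,\rangle_h$. The function
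\[
\varphi_N(h)=N^{-3}\log\int\ee^{-N^2S_h}\,\dif\mu_0
\]
is convex and $\varphi_N(0)\leq0$. Hence $N^{-1}\langle V_2-V_1\rangle_h=\varphi_N'(h)\geq\varphi_N(h)/h$ for $h>0$.

For even $N$, let $\nu$ be obtained from $\mu_0$ by multiplying the variance of $T_{ijk}$ by $\frac12$ for half of the values of $j$, and by $\frac32$ for the others. By Wick's theorem, the $\nu$-means of $V_1$, $V_2$ and $U$ are $N$, $\frac54N$ and $\frac74N$, up to $O(1)$. Moreover $\int\log(\dif\nu/\dif\mu_0)\,\dif\nu=\frac12N^3\log\frac43$. Jensen's inequality with respect to $\nu$ gives
\[
\varphi_N(h)\geq\tfrac h4-\tfrac74-\tfrac12\log\tfrac43+O(1/N).
\]
At $h=8$ this exceeds $\frac1{10}$ for large even $N$. So $N^{-1}\langle V_1\rangle_8$ and $N^{-1}\langle V_2\rangle_8$ cannot have a common finite limit, although $V_1$ and $V_2$ are both melons with four vertices.
\end{remark}

\subsection{Applications}
The series \eqref{eq:W} reproduces the known solution of melonic models \cite{BGR12,Bon13}; compare \cite[Cor.~1.4]{Smi26}.

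\begin{corollary}\label{cor:equation}
As formal power series in $\mathbf t$, one has $W_q=W_1^q$ and $W_1+\sum_st_sW_1^s=1$.
\end{corollary}

\begin{proof}
Put $\phi(v)=-\sum_st_s(1+v)^s$, and let $u(z)$ be the formal solution of $u=z\phi(u)$. Lagrange inversion \cite[Sec.~5.4]{Sta99} states that $[z^r]H(u)=\frac1r[v^{r-1}]H'(v)\phi(v)^r$ for every power series $H$ and $r\geq1$. Take $H(v)=(1+v)^q$. Since $\frac qr\binom{Q-1}{r-1}=\frac qQ\binom Qr$, the result is the $r$-th term of \eqref{eq:W}. That term is homogeneous of degree $r$ in $\mathbf t$, so we may set $z=1$. Then $W_q=(1+u)^q$ with $u=\phi(u)$.
\end{proof}

If all the interactions are quartic melons, with any colours and in any rank $D\geq3$, only $t_2=g_1+\cdots+g_m$ is present and
\[
W_1=\frac{\sqrt{1+4t_2}-1}{2t_2}\qquad(|t_2|<\tfrac14).
\]
The singularity at $t_2=-\frac14$ is the critical locus of \cite[Cor.~5.2]{PS26a}. (The factor $2$ in the denominator, absent there, is needed for $W_1=1$ at zero coupling.)

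\section{Conclusions}

\subsection{Summary of the argument}
Figure~\ref{fig:logic} shows how the statements depend on each other. For melons of rank $D\geq3$, both aspects of universality are read off the identity $w(\pi)=-(D-1)\ell(\pi)+\varepsilon$, with $|\varepsilon|\leq\ell(\pi)$, from the proof of Lemma~\ref{lem:weight}.
\begin{itemize}
\item \emph{The shapes of the melons} enter only through $\varepsilon$, which vanishes when the excess does.
\item \emph{The rank} sets the cost $D-1$ of a unit of excess. Once $D\geq3$, this cost is more than $\varepsilon$ can make up for.
\end{itemize}
This count replaces Lemmas 3.1, 3.4, 3.7 and 3.12 and Propositions 3.6 and 3.13 of \cite{PS26a}, and treats one trace and several traces at once. Compared with \cite[Secs.~3--4]{Smi26}, it removes the division into good and bad pairings, the surgery that turns a bad pairing into a pairing of a smaller graph, and the iterated comparison of leading terms. The Gamma variable and its loop equation are not needed either, since the surviving contractions are known explicitly.

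\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw=gray,fill=gray!15,font=\footnotesize}]
\node (a) at (0,0) {Lemma \ref{lem:steps}};
\node (b) at (3,0) {Lemma \ref{lem:weight}};
\node (c) at (6.2,0) {Theorem \ref{thm:main}};
\node (d) at (9.8,0) {Theorem \ref{thm:models}};
\node (e) at (6.2,-1.2) {Proposition \ref{prop:count}};
\node (f) at (9.8,-1.2) {Corollary \ref{cor:equation}};
\draw[-stealth,thick] (a)--(b);
\draw[-stealth,thick] (b)--(c);
\draw[-stealth,thick] (c)--(d);
\draw[-stealth,thick] (e)--(d);
\draw[-stealth,thick] (d)--(f);
\end{tikzpicture}
\caption{Dependencies between the statements.}\label{fig:logic}
\end{figure}

\subsection{Outlook}
Lemma~\ref{lem:weight} uses that a melon with $p$ labels is assembled by only $p-1$ transpositions. It therefore does not cover non-melonic observables or interactions, for which we refer to \cite{PS26b,Smi26}. Nor does it decide for which couplings the series \eqref{eq:W} is the limit of an ordinary expectation. By Remark~\ref{rem:termwise}, any answer has to restrict the couplings.

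\end{document}
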